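# On the Second-Order Minimax Risk over Ellipsoids

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Belitser and Levit on the second-order behaviour of the minimax risk over an $l_2$-ellipsoid, in Gaussian noise with unequal variances. The lower bound comes from an explicit prior carried by the ellipsoid, so that no tail estimate is needed. The resulting bound is nonasymptotic, and it removes the logarithmic factor from the original hypothesis.

*Key words:* ellipsoid, minimax risk, Pinsker's theorem, van Trees inequality, second-order asymptotics.

## 1 Introduction

Belitser and Levit [2] obtained a second-order expansion of the minimax risk in the filtering problem of Pinsker [9]. In this problem one observes

$$Y_k=\theta_k+\epsilon\sigma_k\xi_k,\qquad k=1,2,\dots, \tag{1}$$

with independent $N(0,1)$ variables $\xi_k$, known $\sigma_k\ge0$ and noise level $\epsilon>0$. The unknown sequence $\theta$ belongs to

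$$\Theta=\Big\{\theta:\ \sum_{k}a_k^2\theta_k^2\le Q\Big\}, \tag{2}$$

where $Q>0$, $0\le a_1\le a_2\le\dots$ and $a_k\to\infty$. The quantity of interest is

$$r_\epsilon=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|^2,$$

where the infimum is over all estimators and $\|\cdot\|$ is the $l_2$-norm.

The difficulty lies in bounding $r_\epsilon$ from below. The usual argument starts from a Gaussian prior, which is not carried by $\Theta$. One therefore restricts the estimators to $\Theta$ and conditions the prior on $\Theta$. The risk on the complement is then bounded through fourth moments, and the probability of the complement by a deviation inequality. This is the route of [2] and, for the first-order term, of [7, Chapter 5] and [10, Chapter 3]. Allard [1] recently made its error terms explicit for equal variances.

A much shorter argument applies the van Trees inequality to a product prior on a box inscribed in $\Theta$; see [2, Proposition 1]. It replaces $Q$ by $Q/\pi^2$, however, and so misses the sharp constant.

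In this article the shorter argument is made sharp. We multiply a Gaussian density by $(Q-\sum a_k^2\theta_k^2)_+^2$, where $b_+=\max(b,0)$. The resulting prior is carried by $\Theta$, so none of the four steps above is needed. Its Fisher information is bounded in a few lines. This gives Theorems 2 and 3 of [2] in a stronger form, and the proofs use no result of that paper.

The van Trees inequality [11] is developed for multivariate priors in [5] and applied to a second-order problem in [6]. Priors which are squares of functions vanishing on the boundary go back to Levit [8] and Bickel [3]. Weight functions in Bayesian Cramér–Rao bounds appear in [4] and [12]. The passage from Theorem 2 to Theorem 3 below follows [2]. What appears to be new is the use of this particular prior, with the estimate of Proposition 1.

## 2 Linear estimation

Write $s_k=\epsilon\sigma_k$. We exclude the trivial case in which every $a_k\sigma_k$ vanishes. Let $c=c_\epsilon>0$ solve

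$$\sum_k s_k^2a_k(1-ca_k)_+=cQ. \tag{3}$$

For $c>0$ the left side is finite, continuous and nonincreasing, and it is positive for small $c$. Hence the solution exists and is unique. Put

$$x_k=(1-ca_k)_+,\qquad N=\max\{k:\ ca_k\le1\},$$

$$d_\epsilon=\sum_k s_k^2x_k=\epsilon^2\sum_{k=1}^N\sigma_k^2-\epsilon^2c\sum_{k=1}^N\sigma_k^2a_k. \tag{4}$$

From Pinsker's linear theory [9] only the upper bound is required.

**Theorem 1.** *The risk of the estimator $\hat\theta_k=x_kY_k$ is at most $d_\epsilon$ on $\Theta$. Hence $r_\epsilon\le d_\epsilon$.*

*Proof.* We have $0\le1-x_k\le ca_k$, and $x_k+ca_k=1$ whenever $x_k>0$. By (2) and (3), the risk is

$$\sum_k s_k^2x_k^2+\sum_k(1-x_k)^2\theta_k^2\le\sum_k s_k^2x_k^2+c^2Q=\sum_k s_k^2x_k(x_k+ca_k)=d_\epsilon.\qquad\square$$

## 3 Second-order minimax estimation

We first derive the van Trees inequality in the form needed below, by the standard argument (cf. [5]). The coordinates of the prior may be dependent.

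Let $K$ be a finite set of indices with $s_k>0$. Set $\theta_k=0$ for $k\notin K$. Draw $(\theta_k)_{k\in K}$, independently of the noise, from a continuously differentiable density $p$ which is bounded by a multiple of a Gaussian density. Let $\mathbf E$ denote expectation over both $\theta$ and the noise. For $k\in K$ put

$$L_k=-\frac{\partial\log p}{\partial\theta_k}\quad\text{on }\{p>0\},\qquad I_k=\mathbf EL_k^2,$$

and suppose that $I_k<\infty$.

Let $f(y,\theta)$ be the joint density of $(Y_j,\theta_j)_{j\in K}$. Its derivative in $\theta_k$ is $(\xi_k/s_k-L_k)f$ where $f>0$. Where $f=0$ the derivative vanishes, since $f\ge0$. With all observations held fixed, any estimator $\hat\theta_k$ is a constant, and integration by parts gives

$$\int(\hat\theta_k-\theta_k)\frac{\partial f}{\partial\theta_k}\,d\theta_k=\int f\,d\theta_k .$$

Suppose that $\mathbf E(\hat\theta_k-\theta_k)^2<\infty$, so that Fubini's theorem applies. Integrate over the remaining variables, including the $Y_j$, $j\notin K$, which are independent noise. This yields

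$$\mathbf E\,(\hat\theta_k-\theta_k)(\xi_k/s_k-L_k)=1.$$

Recall that $\xi_k$ is centred and independent of $\theta$. The choice $\hat\theta_k=0$ therefore gives

$$\mathbf E\,\theta_kL_k=1, \tag{5}$$

and the Cauchy–Schwarz inequality gives

$$\mathbf E(\hat\theta_k-\theta_k)^2\ge\frac1{s_k^{-2}+I_k}. \tag{6}$$

Inequality (6) is trivial when its left side is infinite, so it holds for every estimator.

We can now state the results. They are proved in the Appendix.

**Theorem 2.** *Suppose that the numbers $m_k\ge0$ satisfy*

$$\sum_k a_k^2m_k^2+19\Big(\sum_k a_k^4m_k^4\Big)^{1/2}\le Q. \tag{7}$$

*Then, for every $\epsilon>0$ and with the convention $0/0=0$,*

$$r_\epsilon\ge\sum_k\frac{s_k^2m_k^2}{s_k^2+m_k^2}. \tag{8}$$

To compare this bound with $d_\epsilon$, introduce

$$\rho_\epsilon=\frac{\big(\sum_k a_k^2\sigma_k^4x_k^2\big)^{1/2}}{\sum_k a_k\sigma_k^2x_k}\in(0,1].$$

**Theorem 3.** *For every $\epsilon>0$,*

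$$d_\epsilon-19\rho_\epsilon c_\epsilon^2Q\le r_\epsilon\le d_\epsilon. \tag{9}$$

*Consequently,*

$$r_\epsilon=\epsilon^2\sum_{k=1}^N\sigma_k^2-\epsilon^2\Big(c_\epsilon\sum_{k=1}^N\sigma_k^2a_k\Big)(1+\eta_\epsilon),\qquad 0\le\eta_\epsilon\le19\rho_\epsilon. \tag{10}$$

*In particular, if $\rho_\epsilon\to0$ as $\epsilon\to0$, then $\eta_\epsilon=o(1)$.*

**Remark 1.** The main result of [2], its Theorem 3, is the expansion (10) with $\eta_\epsilon=o(1)$, under the stronger hypothesis $\rho_\epsilon^2\log\epsilon^{-1}\to0$. Theorem 2 of [2] has $(8\gamma\log\epsilon^{-1})^{1/2}$, $\gamma>0$, in place of $19$ in (7), and an additional remainder $O(\epsilon^\gamma)$ in (8). Since this factor exceeds $19$ for small $\epsilon$, that theorem follows as well.

**Remark 2.** Since $\rho_\epsilon\le1$, we always have $\eta_\epsilon\le19$. Thus the second term of (10) has the correct order without any hypothesis. This also gives Corollary 1 of [2].

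## 4 Examples

The examples below indicate what is gained by the stronger form of Theorem 3. They are not used in the proofs.

**Example 1:** $\sigma_k=1$, with arbitrary $(a_k)$. By (3) and the inequality $x(1-x)^2\le4/27$ on $[0,1]$,

$$\rho_\epsilon c^2Q=\epsilon^2\Big(\sum_kx_k^2(1-x_k)^2\Big)^{1/2}\le\epsilon\,(4d_\epsilon/27)^{1/2}.$$

Hence (9) gives

$$0\le1-r_\epsilon/d_\epsilon\le8\epsilon\,d_\epsilon^{-1/2}.$$

Equation (3) forces $c\to0$ as $\epsilon\to0$, so $d_\epsilon/\epsilon^2=\sum x_k\to\infty$. We recover Pinsker's equivalence $r_\epsilon\sim d_\epsilon$ for every ellipsoid (2), with a rate.

For $Q=1$ we have $d_\epsilon\ge c^2$, so the relative error is at most $8\epsilon/c$. The bound of [1, Theorem 5] is $\epsilon/c$ times a factor which, for $a_k=k^\alpha$, grows like $(\log\epsilon^{-1})^{1/2}$.

**Example 2:** $a_k=e^{\beta k^q}$, $\beta>0$, $0<q<1$, $\sigma_k=1$. Here $N\to\infty$ and $a_{N+1}/a_N\to1$, so $ca_N\to1$. Put $M=N^{1-q}/(\beta q)$. Comparison with an integral gives $\sum_{k\le N}(ca_k)^j\sim M/j$ for each fixed $j\ge1$. Therefore

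$$\sum_kca_kx_k\sim\frac M2,\qquad\sum_k(ca_kx_k)^2\sim\frac M{12},\qquad\rho_\epsilon^2\sim\frac1{3M}\to0,$$

and Theorem 3 yields

$$r_\epsilon=\epsilon^2N-\epsilon^2\frac{N^{1-q}}{\beta q}(1+o(1)).$$

By (3), $\log\epsilon^{-1}\sim\beta N^q$. So $\rho_\epsilon^2\log\epsilon^{-1}$ is of order $N^{2q-1}$, and the hypothesis of [2] holds only for $q<1/2$.

**Example 3:** $a_1=\sigma_1=1$, and $\sigma_k=0$ for $k\ge2$. This is the problem of estimating a normal mean subject to $\theta_1^2\le Q$. We have $\rho_\epsilon=1$ and $c=\epsilon^2/(Q+\epsilon^2)$. It is known [3], [8] that

$$r_\epsilon=\epsilon^2-\pi^2\epsilon^4Q^{-1}(1+o(1)),$$

so $\eta_\epsilon\to\pi^2-1$. Thus the condition $\rho_\epsilon\to0$ cannot simply be dropped, and the constant $19$ in Theorem 3 cannot be lowered below $\pi^2-1$.

## 5 Appendix: Proofs

The following Proposition supplies the prior. The set $K$ is as in Section 3.

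**Proposition 1.** *Let $t_k>0$, $k\in K$, satisfy $\Delta=Q-\sum_{k\in K}a_k^2t_k^2>0$. Let $g$ be the joint density of independent $N(0,t_k^2)$ variables, and put*

$$T=\Big(Q-\sum_{k\in K}a_k^2\theta_k^2\Big)_+,\qquad Z=\int T^2g\,d\theta,\qquad p=\frac{T^2g}{Z}.$$

*Then $p$ is a continuously differentiable density, vanishing outside $\Theta$ and bounded by a multiple of $g$, and*

$$I_k^{1/2}\le\frac1{t_k}+\frac{4a_k^2t_k}{\Delta},\qquad k\in K. \tag{11}$$

*Proof.* By Jensen's inequality, $Z\ge(\int Tg\,d\theta)^2\ge\Delta^2$. The first assertions follow, because $T\le Q$ and $b\mapsto b_+^2$ is continuously differentiable.

On $\{T>0\}$ we have

$$L_k=U+V,\qquad U=\frac{\theta_k}{t_k^2},\qquad V=\frac{4a_k^2\theta_k}{T}.$$

The factor $T^2$ in $p$ cancels the denominator of $V^2$:

$$\mathbf EV^2=\frac{16a_k^4}{Z}\int_{T>0}\theta_k^2\,g\,d\theta\le\frac{16a_k^4t_k^2}{\Delta^2}.$$

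In particular $I_k<\infty$, so (5) applies. Since $UV\ge0$, it gives

$$\mathbf EU^2\le\mathbf E\,UL_k=t_k^{-2}.$$

Now (11) is the triangle inequality in $L_2$. $\square$

*Proof of Theorem 2.* Put $W=(Q-\sum_ka_k^2m_k^2)/19$. By (7), $W\ge(\sum_ka_k^4m_k^4)^{1/2}$, and $W>0$ because $Q>0$. So the numbers $u_k=a_k^2m_k^2/W$ satisfy $\sum_ku_k^2\le1$, and each lies in $[0,1]$.

Let $K$ be any finite set of indices with $s_km_k>0$, and take $t_k=m_k(1+u_k)$. Since $(1+u_k)^2\le1+3u_k$,

$$\Delta\ge19W-3W\sum_ku_k^2\ge16W.$$

For the prior of Proposition 1 we therefore have

$$m_kI_k^{1/2}\le\frac1{1+u_k}+\frac{u_k(1+u_k)}4\le\Big(1-\frac{u_k}2\Big)+\frac{u_k}2=1 .$$

This prior is carried by $\Theta$. Hence, by (6), every estimator satisfies

$$\sup_{\theta\in\Theta}\mathbf E_\theta\|\hat\theta-\theta\|^2\ge\sum_{k\in K}\mathbf E(\hat\theta_k-\theta_k)^2\ge\sum_{k\in K}\frac1{s_k^{-2}+m_k^{-2}}.$$

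Taking the supremum over $K$ gives (8). $\square$

*Proof of Theorem 3.* The upper bound in (9) is Theorem 1. For the lower bound, put $\lambda=19\rho_\epsilon$ and

$$m_k^2=\frac{s_k^2x_k}{(1+\lambda)ca_k}\qquad\text{if }a_k>0.$$

By (3) and the definition of $\rho_\epsilon$,

$$\sum_ka_k^2m_k^2=\frac Q{1+\lambda},\qquad\Big(\sum_ka_k^4m_k^4\Big)^{1/2}=\frac{\rho_\epsilon Q}{1+\lambda},$$

so (7) holds. If $a_k=0$, then $m_k$ does not enter (7); we let it tend to infinity, and the corresponding term of (8) tends to $s_k^2=s_k^2x_k$. Since $x_k+ca_k=1$ whenever $x_k>0$, Theorem 2 and (3) give

$$r_\epsilon\ge\sum_k\frac{s_k^2x_k}{1+\lambda ca_k}\ge\sum_ks_k^2x_k(1-\lambda ca_k)=d_\epsilon-\lambda c^2Q.$$

This proves (9). Finally, (3) shows that $0<c^2Q\le\epsilon^2c\sum_{k=1}^N\sigma_k^2a_k$, so (10) follows from (4) and (9). $\square$
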